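\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\operatorname{proj}}

\begin{document}

\title{Dimension, Ensemble Size, and Worst-Case Task-Space Complexity for Affine Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Task-space complexity counts the source tasks needed so that every task has a source whose controllers all transfer to it with loss at most $\eps$. We study its worst case when contexts fill the unit ball of $\R^d$, performance is affine and 1-Lipschitz in the context, and each source has an arbitrary ensemble of at most $P$ controllers. For $P=1$, the worst case has order $\min\{d,\eps^{-2}\}$. For all $d,P\ge2$ and $\eps\le1/4$, its \emph{logarithm} is within absolute constant factors of $\frac d2\log(1+t)$, where $t=2\min\{d,\log P\}/(d\eps^2)$. The ratio tends to one when $P\to\infty$, $\eps\to0$, and $t$ tends to $0$ or $\infty$. In the first case the complexity is $P^{(1+o(1))/\eps^2}$, with no dependence on $d$.
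\end{abstract}

\section{Introduction}\label{sec:introduction}
A control problem can have many parameters. A reward may weigh hundreds of features, and a quadratic cost has a weight for every pair of states. The vector $\theta\in\Theta\subset\R^d$ of these parameters is the \emph{context}. When each design is expensive, one designs controllers at a few \emph{source} contexts and reuses them unchanged at the other, \emph{target}, contexts.

Cho, Zhang, Du, Dong, and Wu~\cite{cho2026} measure the cost of this approach. The design procedure at $\theta$ may return any member of a \emph{source ensemble} $\Pi(\theta)$, such as one controller per random seed. A source \emph{covers} a target if no member loses more than $\eps$ there, relative to its performance at the source. The \emph{task-space complexity} $\Comp_\eps$ is the least number of sources that cover $\Theta$.

On the unit ball with 1-Lipschitz performance, their Theorem~1 gives
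\begin{equation}\label{eq:volume}
\Comp_\eps\le(1+2/\eps)^d .
\end{equation}
Their lower bound also scales as $\eps^{-d}$. For differentiable performance, however, it needs the gradients of the members to positively span $\R^d$, and hence needs at least $d+1$ members. It does not apply to a handful of seeds and many parameters. We ask \emph{how far \eqref{eq:volume} can be improved when every ensemble has at most $P$ members}.

We answer this question for performance that is affine in the context. Let $W(d,P,\eps)$ be the largest complexity of a family on the unit ball with affine, 1-Lipschitz performance. As in~\cite{cho2026}, the ensembles may depend on the source in any way. For $P\ge2$, the answer is expressed through
\begin{equation}\label{eq:lambda}
t=\frac{2\min\{d,\log P\}}{d\eps^2},\qquad \Lambda=\frac d2\log(1+t).
\end{equation}
The quantity $\Lambda$ is the capacity of $d$ uses of a Gaussian channel with signal-to-noise ratio $t$.

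The paper makes four contributions:
\begin{enumerate}
\item \textbf{A dimension-free upper bound.} For affine, 1-Lipschitz performance on any compact convex subset of the unit ball, $(2P)^{O(1/\eps^2)}$ sources suffice (Theorem~\ref{thm:upper}).
\item \textbf{Matching lower bounds.} For all $d,P\ge2$ and $\eps\le1/4$, $\log W$ lies between two absolute constant multiples of $\Lambda$ (Theorem~\ref{thm:order}). Thus, for $d\ge\eps^{-2}$, a second member raises the worst case from order $\eps^{-2}$ to exponential in $\eps^{-2}$.
\item \textbf{The leading constant.} We have $\log W=(1+o(1))\Lambda$ when $P\to\infty$, $\eps\to0$, and $t\to0$ or $t\to\infty$ (Theorem~\ref{thm:sharp}). The first regime gives $W=P^{(1+o(1))/\eps^2}$. By the second, for each $\eta>0$ an ensemble size independent of $d$ already gives $W\ge\eps^{-(1-\eta)d}$ as $\eps\to0$.
\item \textbf{Smooth performance.} Suppose instead that gradients at the source have norm at most one and curvature is at most $\beta$. For fixed $\beta$ and $\eps\le1$, and $\log P=o(d)$, the worst case on the unit ball is $\max\{1,\beta/(2\eps)\}^{d/2}e^{o(d)}$ (Corollary~\ref{cor:smooth}).
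\end{enumerate}
The affine lower bounds use families that depend on $\eps$, and most of their ensembles vary discontinuously with the source.

\section{Related Work}\label{sec:related}
\textbf{Covering Families of Tasks.}
The closest work is~\cite{cho2026}, whose definitions we adopt. Earlier covers use Lipschitz constants of the model~\cite{modi2018} or multiplicative suboptimality of individually chosen controllers~\cite{preiss2021}. Affine performance is the setting of successor features~\cite{barreto2017}. If all sources share one ensemble, a cover is an additive version of an approximate Pareto set~\cite{py2000}, and its size is polynomial in $1/\eps$ for fixed $P$ (Remark~\ref{rem:hyp}). Our results concern ensembles that change with the source.

\textbf{Convexity without Dimension.}
Centerpoint and weak-net theorems have dimension-free versions~\cite{abmt2020,hr2023}. A centerpoint controls one half-space at a time, whereas we need a point that controls intersections of $P$ half-spaces. We find it by a Gaussian reweighting, in the spirit of Eldan's decompositions, which bound covariance at a small cost in entropy~\cite{eldan2020}. The passage to a cover follows the duality-and-net scheme of Alon and Kleitman~\cite{ak1992}. Our net comes from the perceptron bound~\cite{novikoff1962} and sample compression~\cite{lw1986}.

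\textbf{Incidence Avoidance and Codes.}
Two members with opposite gradients give a slab. The minimal distance problem asks for many planar points, each with a thin slab that avoids the others, and its exponent is now known~\cite{cpz2024,pohoata2026}. A covering lower bound needs more, because every context can serve as a source and must receive an ensemble. The same distinction separates Nikodym sets from weak Nikodym sets~\cite{hpvz2026}. These works fix the dimension, while our bounds are uniform in it. Our constructions borrow Behrend's restriction to a sphere~\cite{behrend1946} and Forney's concatenation of codes~\cite{forney1966}.

\section{Preliminaries}\label{sec:prelim}
Norms are Euclidean, logarithms are natural unless a base is shown, and $B_1$ is the closed unit ball. We write $\theta$ for sources and $x,y$ for targets, and we take $0<\eps\le1$. Let $J(x,\pi)$ be the performance of controller $\pi$ at context $x$. The \emph{signed divergence} and the \emph{tolerance set} of~\cite{cho2026} are
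\begin{align*}
D(\theta;x)&=\sup_{\pi\in\Pi(\theta)}\bigl(J(\theta,\pi)-J(x,\pi)\bigr),\\
S_\eps(\theta)&=\{x\in\Theta: D(\theta;x)\le\eps\}.
\end{align*}
The complexity $\Comp_\eps$ is the least number of sets $S_\eps(\theta)$, $\theta\in\Theta$, with union $\Theta$.

\begin{assumption}[Affine performance]\label{assume:affine}
(i) $\Theta\subseteq B_1\subset\R^d$ is nonempty, compact, and convex; (ii) $1\le|\Pi(\theta)|\le P$ for every $\theta$; (iii) each $J(\cdot,\pi)$ is affine, with a gradient $g_\pi$ of norm at most one.
\end{assumption}

Performance is affine when the dynamics and the initial distribution are fixed, the controllers act on the state alone, and the reward is affine in the context. An example is linear-quadratic control in which the context lists the cost weights.

With $G(\theta)=\{g_\pi:\pi\in\Pi(\theta)\}$, Assumption~\ref{assume:affine} gives
\begin{equation}\label{eq:D}
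D(\theta;x)=\max_{g\in G(\theta)}\ip{g}{\theta-x}.
\end{equation}
Every choice of the sets $G(\theta)$ is realized by the one-step problem with action $g\in B_1$ and reward $\ip gx$. We therefore also call a nonempty set of at most $P$ vectors in $B_1$ an \emph{ensemble}.

\begin{definition}[Worst-case complexity]
$W(d,P,\eps)$ is the maximum of $\Comp_\eps$ over the families that satisfy Assumption~\ref{assume:affine} with $\Theta=B_1$.
\end{definition}

We use three standard facts. First, projection onto $\Theta$ is nonexpansive. So if $x\in\Theta$, $\|g\|\le1$, and $\ip g{y-x}>\gamma>0$, then
\begin{equation}\label{eq:step}
\|\proj_\Theta(y-\gamma g)-x\|^2<\|y-x\|^2-\gamma^2 .
\end{equation}
Second, the unit sphere of $\R^b$ has a $\frac12$-net $\mathcal N_b$ with
\begin{equation}\label{eq:net}
|\mathcal N_b|\le5^b,\qquad \max_{g\in\mathcal N_b}\ip gz\ge\|z\|/2\quad(z\in\R^b).
\end{equation}
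Third, let $b\ge2$, and let $\mathcal A$ be a \emph{maximal $\Delta$-packing} of the sphere of radius $a$ in $\R^b$, that is, a maximal subset with pairwise distances greater than $\Delta$. The $\Delta$-balls around $\mathcal A$ cover the sphere. Projecting them onto a hyperplane and comparing volumes gives
\begin{equation}\label{eq:packing}
|\mathcal A|\ge(a/\Delta)^{b-1}.
\end{equation}

\section{Upper Bounds}\label{sec:upper}
\subsection{Singleton Ensembles}
For one member, the classical upper and lower bounds for subgradient methods~\cite{ny1983} carry over.

\begin{prop}[One member]\label{prop:single}
For all $d\ge1$,
\[
\tfrac14\min\{d,\lfloor\eps^{-2}\rfloor\}\le W(d,1,\eps)\le\min\{d+1,\lceil\eps^{-2}\rceil\}.
\]
\end{prop}
\begin{proof}
\emph{Upper bound.} Let $\theta_0=0$ and $\theta_{s+1}=\proj_{B_1}(\theta_s-\eps g_s)$, where $G(\theta_s)=\{g_s\}$. If the first $\lceil\eps^{-2}\rceil$ iterates all failed to cover $x$, then \eqref{eq:step} would make a squared distance negative. Hence the finitely many convex sets $B_1\setminus S_\eps(\theta_s)$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of them.

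\emph{Lower bound.} Let $n=\min\{d,\lfloor\eps^{-2}\rfloor\}$ and $G(\theta)=\{e_i\}$, where $i\le n$ maximizes $\ip{e_i}\theta$. This maximum is at least $-n^{-1/2}$. Suppose the selected sources use an index set $I$ with $1\le|I|<n/4$. At $x=-|I|^{-1/2}\sum_{i\in I}e_i$, each of them has divergence greater than $n^{-1/2}\ge\eps$.
\end{proof}

\subsection{Kernel Modes as Sources}
With two or more members, the targets that a source leaves uncovered need not form a convex set. We instead place a source at the mode of a smoothed distribution of targets. Define
\[
\Phi(s)=\begin{cases}s/2,&0\le s\le1,\\ \frac12\log(es),&s>1,\end{cases}
\quad H(\eps)=d\,\Phi\Bigl(\frac{2\log(2P)}{d\eps^2}\Bigr).
\]
The function $\Phi$ is increasing and $\Phi(s)\le\min\{s/2,\log(1+s)\}$. In particular, $H(\eps)\le\eps^{-2}\log(2P)$.

\begin{lemma}[Mass covered by a mode]\label{lem:mode}
Let Assumption~\ref{assume:affine} hold, let $\mu$ be a finitely supported probability measure on $\Theta$, and put $\sigma^2=\eps^2/(2\log(2P))$. Let $\theta$ maximize
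\[
F(y)=\int e^{-\|x-y\|^2/(2\sigma^2)}\,d\mu(x)
\]
over $\R^d$. Then $\theta\in\Theta$ and $\mu(S_\eps(\theta))\ge\frac12e^{-H(\eps)}$.
\end{lemma}
\begin{proof}
The maximum exists because $F$ is positive, continuous, and vanishes at infinity. Define the probability measure
\[
d\nu(x)=F(\theta)^{-1}e^{-\|x-\theta\|^2/(2\sigma^2)}\,d\mu(x).
\]
The equation $\nabla F(\theta)=0$ says that $\theta$ is the mean of $\nu$, so $\theta\in\Theta$. For $\|g\|\le1$, expanding the square in $F(\theta-\eps g)\le F(\theta)$ gives
\[
\int e^{\eps\ip g{\theta-x}/\sigma^2}d\nu(x)\le e^{\eps^2/(2\sigma^2)}.
\]
By Markov's inequality, $\ip g{\theta-x}>\eps$ has $\nu$-probability at most $e^{-\eps^2/(2\sigma^2)}=1/(2P)$. A union bound over $G(\theta)$ gives $\nu(S_\eps(\theta))\ge1/2$. Since $\mu\ge F(\theta)\nu$, it remains to show $F(\theta)\ge e^{-d\Phi(s)}$ for $s=1/(d\sigma^2)$.

If $s\le1$, then $F(\theta)\ge F(0)\ge e^{-ds/2}$. If $s>1$, let $Z$ be a centered Gaussian vector with covariance $(1/d-\sigma^2)I_d$. Then
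\[
F(\theta)\ge\mathbb EF(Z)=s^{-d/2}\!\int e^{-d\|x\|^2/2}d\mu(x)\ge(es)^{-d/2}.\qedhere
\]
\end{proof}

\begin{remark}[Training only the selected sources]
The mode does not depend on the ensembles. To cover a grid of $N$ targets, take $\mu$ uniform on the uncovered targets, train at the mode, and repeat. By Lemma~\ref{lem:mode}, this trains at most $1+2e^{H(\eps)}\log N$ ensembles, whereas greedy selection in~\cite{cho2026} trains every candidate. The modes need not be grid points, and we make no claim about the cost of computing them.
\end{remark}

\subsection{Covering the Continuum}
For a fine grid, $\log N$ grows linearly in $d$. A small margin in the tolerance removes this dependence.

\begin{theorem}[Dimension-free cover]\label{thm:upper}
Under Assumption~\ref{assume:affine}, for every $\alpha\in(0,1/4]$,
\begin{equation}\label{eq:upper}
\Comp_\eps\le\frac{10\log(2P)}{(\alpha\eps)^4}\,e^{H((1-2\alpha)\eps)} .
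\end{equation}
In particular, $\Comp_\eps\le(2P)^{C/\eps^2}$ for an absolute constant $C$.
\end{theorem}
\begin{proof}
Put $\eps'=(1-2\alpha)\eps$, $p=\frac12e^{-H(\eps')}$, and $w=1/(\alpha\eps)\ge4$.

\emph{Fractional cover.} Let $X\subseteq\Theta$ be a finite $\alpha\eps$-net. There are finitely many sets $S_{\eps'}(\theta)\cap X$. By Lemma~\ref{lem:mode}, each probability measure on $X$ gives one of them mass at least $p$. The minimax theorem yields a finitely supported distribution $\lambda$ on sources under which each $x\in X$ lies in $S_{\eps'}(\theta)$ with probability at least $p$. As $D(\theta;\cdot)$ is 1-Lipschitz,
\begin{equation}\label{eq:fractional}
\lambda\{\theta:D(\theta;y)\le(1-\alpha)\eps\}\ge p\quad\text{for all }y\in\Theta.
\end{equation}

\emph{Compression.} Fix an order on each $G(\theta)$ and draw $\theta_1,\dots,\theta_n$ independently from $\lambda$. Suppose that $x\in\Theta$ lies in no $S_\eps(\theta_i)$. Start from $y=\proj_\Theta(0)$, so that $\|y-x\|\le1$. As long as some $i$ has $D(\theta_i;y)\le(1-\alpha)\eps$, choose $g\in G(\theta_i)$ with $\ip g{\theta_i-x}>\eps$ and replace $y$ by $\proj_\Theta(y-\alpha\eps g)$.

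Each update has $\ip g{y-x}>\alpha\eps$, so by \eqref{eq:step} there are at most $w^2$ updates. The final $y$ satisfies
\begin{equation}\label{eq:witness}
D(\theta_i;y)>(1-\alpha)\eps\quad\text{for all }i\le n.
\end{equation}
It is determined by the list of the pairs (sample index, member index) used in the updates, together with the samples named in this list. There are at most $(nP+1)^{w^2}$ lists. For a fixed list, condition on the samples it names. The other samples are independent, so \eqref{eq:fractional} bounds the probability of \eqref{eq:witness} by $e^{-p(n-w^2)}$. The sample therefore fails to cover $\Theta$ with probability at most
\[
(nP+1)^{w^2}e^{-p(n-w^2)} .
\]

\emph{Sample size.} Let $K=w^2/p\ge32$ and $n=\lceil4K\log(KP)\rceil$. Then $nP+1\le(KP)^3$ and $p(n-w^2)>3w^2\log(KP)$, so the failure probability is less than one. Finally, $H(\eps')\le\frac14w^2\log(2P)$ and $w\ge4$ give
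\[
\log(KP)=2\log w+\log(2P)+H(\eps')\le w^2\log(2P).
\]
Thus $n\le5K\log(KP)$ is at most the right side of \eqref{eq:upper}. Take $\alpha=1/4$ for the last claim.
\end{proof}

\begin{remark}[Convexity and source dependence]\label{rem:hyp}
Convexity cannot be dropped. If $\Theta$ is the unit sphere, $G(\theta)=\{\theta\}$, and $\eps\le1/2$, then the tolerance sets are caps of exponentially small measure in $d$.

At the other extreme, suppose all sources share one ensemble $\{g_1,\dots,g_P\}$. Split $[-1,1]^P$ into cells of side at most $\eps$, and choose one source for each cell that the vector $(\ip{g_i}\theta)_i$ visits. This gives $\Comp_\eps\le\lceil2/\eps\rceil^P$. The exponential growth for $P=2$ proved below therefore comes from the dependence of the ensemble on the source.
\end{remark}

\subsection{Smooth Performance}
Let $W_\beta(d,P,\eps)$ be the worst-case complexity on $B_1$ when Assumption~\ref{assume:affine}(iii) is replaced by the following condition. For every $\theta$ and $\pi\in\Pi(\theta)$, some $g\in B_1$ satisfies
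\[
|J(x,\pi)-J(\theta,\pi)-\ip g{x-\theta}|\le\tfrac\beta2\|x-\theta\|^2\quad(x\in B_1).
\]
This is the remainder bound of \cite[Prop.~3(c)]{cho2026}, imposed on the whole ball.

\begin{corollary}[Growth rate in the dimension]\label{cor:smooth}
Fix $\beta>0$ and $\eps\in(0,1]$. If $d\to\infty$ and $\log P=o(d)$, then
\[
\frac1d\log W_\beta(d,P,\eps)\to\frac12\log\max\Bigl\{1,\frac\beta{2\eps}\Bigr\}.
\]
If $\beta<2\eps$ and $P$ is fixed, then $W_\beta$ is bounded in $d$.
\end{corollary}
\begin{proof}
\emph{Upper bound.} Fix $r\in(0,1]$ with $\beta r^2<2\eps$. Rogers~\cite{rogers1963} proved that, for $d\ge9$, at most $Cd^{5/2}r^{-d}$ balls of radius $r$ cover $B_1$, where $C$ is absolute. For $r=1$, one ball suffices. If $\theta$ and $x$ lie in such a ball with center $c$, then
\[
\|x-\theta\|^2\le r^2+2\ip{\theta-c}{\theta-x}.
\]
Consequently, with $g$ ranging over the gradients at $\theta$,
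\[
D(\theta;x)\le\tfrac12\beta r^2+\max_g\ip{g+\beta(\theta-c)}{\theta-x}.
\]
Rescale the intersection of this ball with $B_1$ by $x\mapsto(x-c)/r$. Apply Theorem~\ref{thm:upper} to it, with the vectors $r(g+\beta(\theta-c))/(1+\beta)\in B_1$ and the tolerance $(\eps-\beta r^2/2)/(1+\beta)$. The intersection is covered by $(2P)^{C'}$ sources, where $C'$ depends only on $\beta,\eps,r$. Take $r=1$ if $\beta<2\eps$, and otherwise let $r\uparrow\sqrt{2\eps/\beta}$.

\emph{Lower bound.} Let $\Pi(\theta)=\{\pi_\theta\}$ and $J(x,\pi_\theta)=-\frac\beta2\|x-\theta\|^2$. Each tolerance set lies in a ball of radius $\sqrt{2\eps/\beta}$, and we compare volumes.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}
\subsection{Hard Sets of Targets}
We construct a finite set of targets of which each source covers only a small part. The main difficulty lies in sources inside the convex hull of this set. We arrange that a source far from every target covers none of them. Throughout, $P\ge2$, and we abbreviate $W=W(d,P,\eps)$.

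\begin{definition}[Screened sets]
An ensemble $G$ at $\theta$ \emph{rejects} $x$ if $\ip g{\theta-x}>\eps$ for some $g\in G$. A finite nonempty $X\subset\R^n$ is \emph{$\rho$-screened} if, at every $\theta\in\R^n$ with $\operatorname{dist}(\theta,X)>\rho$, some ensemble rejects all of $X$.
\end{definition}

A construction in $\R^n$ with $n\le d$ is used in $\R^d$ as follows. We pad targets and gradients with zeros, and choose the ensemble of a source from its first $n$ coordinates.

\begin{lemma}[Basic screened sets]\label{lem:screen}
Let $X\subset\R^b$ be finite and nonempty.
(i) If $5^b\le P$, then $X$ is $2\eps$-screened.
(ii) If $b=2$, then $X$ is $|X|\eps$-screened.
(iii) If $X$ is $\rho$-screened, then $X^m$ is $\rho\sqrt m$-screened.
\end{lemma}
\begin{proof}
(i) Use the ensemble $\mathcal N_b$ of \eqref{eq:net}.

(ii) Let $g$ be uniform on the unit circle. If $\|\theta-x\|>|X|\eps$, then $\{g,-g\}$ fails to reject $x$ with probability $\frac2\pi\arcsin(\eps/\|\theta-x\|)<1/|X|$. Apply a union bound.

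(iii) A point at distance greater than $\rho\sqrt m$ from $X^m$ has a block at distance greater than $\rho$ from $X$. Use an ensemble supported on that block.
\end{proof}

\begin{lemma}[From screening to complexity]\label{lem:sphere}
Let $\mathcal A\subset\R^b$ be a finite set of vectors of norm $a$ with pairwise distances at least $\Delta$. Let $Ma^2\le1$ and $Mb\le d$, and let $X\subseteq\mathcal A^M$ be $\rho$-screened. Then
\[
W\ge\frac{|X|}{2^M|\mathcal A|^h},\qquad h=\frac{2a\sqrt M(\rho+\eps)}{\Delta^2}.
\]
\end{lemma}
\begin{proof}
We have $X\subset B_1$. Give each source at distance greater than $\rho$ from $X$ an ensemble that rejects $X$. For any other source $\theta$, choose $x\in X$ within distance $\rho$ and set $G(\theta)=\{x/\|x\|\}$. If $\theta$ covers $x'\in X$, then, as $\|x\|=\|x'\|=a\sqrt M$,
\[
\|x-x'\|^2=2\ip x{x-x'}\le2a\sqrt M(\rho+\eps).
\]
So $x'$ differs from $x$ in at most $h$ blocks. There are at most $2^M|\mathcal A|^h$ such points.
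\end{proof}

If $b\le d$ and $5^b\le P$, we may also give every source the ensemble $\mathcal N_b$. Each tolerance set then meets $\R^b$ inside a ball of radius $2\eps$, so
\begin{equation}\label{eq:common}
W\ge(2\eps)^{-b}.
\end{equation}

\subsection{The Order for All Parameters}
\begin{theorem}[Order of the worst case]\label{thm:order}
There is an absolute constant $c>0$ such that, for all $d\ge2$, $P\ge2$, and $0<\eps\le1/4$,
\[
c\Lambda\le\log W(d,P,\eps)\le26\Lambda .
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} If $\log P>d$, then $t=2/\eps^2$, and \eqref{eq:volume} gives $\log W\le2\Lambda$. Otherwise $dt=2\eps^{-2}\log P$. Theorem~\ref{thm:upper} with $\alpha=1/4$ then gives
\begin{equation}\label{eq:upper-t}
W\le2560\,(dt)^2e^{d\Phi(8t)}.
\end{equation}
Since $22\le dt\le(1+t)^d=e^{2\Lambda}$, the prefactor is at most $e^{10\Lambda}$. Also $d\Phi(8t)\le d\log(1+8t)\le16\Lambda$.

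\emph{Lower bound.} Let $b=\max\{2,\min\{d,\lfloor\log_5P\rfloor\}\}$. Then $\frac14\min\{d,\log P\}\le b\le d$, and either $b=2$ or $5^b\le P$. In particular, $\Lambda\le dt/2\le4b/\eps^2$. Put $N=\lfloor d/b\rfloor\ge d/(2b)$.

For a real number $n\ge16$, let $a=n^5\eps$, and let $\mathcal A$ be a maximal $(a/n)$-packing of the sphere of radius $a$ in $\R^b$. Then $|\mathcal A|\ge n^{b-1}\ge16$ by \eqref{eq:packing}, and $|\mathcal A|\le2\pi n$ if $b=2$. Since $a/(8n^2)\ge2\pi n\eps$, Lemma~\ref{lem:screen}(i) or (ii) shows that $\mathcal A$ is $a/(8n^2)$-screened.

Let $m$ be an integer with $1\le m\le N$ and $mn^{10}\eps^2\le1$. Lemma~\ref{lem:sphere} applies to $X=\mathcal A^m$ with $\rho=a\sqrt m/(8n^2)\ge\eps$ and $\Delta=a/n$, so $h\le m/2$. Hence
\begin{equation}\label{eq:block}
W\ge\bigl(|\mathcal A|^{1/2}/2\bigr)^m\ge|\mathcal A|^{m/4}\ge n^{bm/8}.
\end{equation}
Let $\tau=1/(N\eps^2)\ge t/8$. There are three cases.

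If $\tau\ge2^{40}$, take $m=N$ and $n=\tau^{1/10}$. Since $1+t\le\tau^2$, \eqref{eq:block} gives $\log W\ge\frac d{160}\log\tau\ge\Lambda/160$.

If $\tau<2^{40}$ and $\eps\le2^{-20}$, take $n=16$ and $m=\lfloor2^{-40}\eps^{-2}\rfloor$, which lies in $[1,N]$. Then \eqref{eq:block} bounds $\log W$ below by an absolute constant times $b/\eps^2\ge\Lambda/4$.

If $\eps>2^{-20}$, then $\Lambda\le2^{42}b$, so it suffices to show $W\ge2^b$. If $5^b\le P$, this follows from \eqref{eq:common}. If $b=2$, the common ensemble $\{e_1,-e_1\}$ needs at least $1/\eps\ge4$ sources.
\end{proof}

\subsection{The Dimension-Free Regime}
For small $t$, we match the constant in Theorem~\ref{thm:upper} with about $\eps^{-2}$ blocks. Each block has nearly $P$ symbols, of norm just above $\eps$. Screening one such block to accuracy $\eps$ says little about the source, so we screen several blocks together.

\begin{prop}[Small $t$]\label{prop:small}
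For every $\eta>0$, we have $\log W\ge(1-\eta)\eps^{-2}\log P$ once $P$, $1/\eps$, and $1/t$ exceed a constant depending only on $\eta$.
\end{prop}
\begin{proof}
Fix a large integer $k$. We may assume that $P\ge2(8k^2)^{k^2}$ and $t<1$. The latter forces $dt=2\eps^{-2}\log P$. Put
\[
a=(1+1/k)\eps,\quad n=\lfloor P/(2k^2)\rfloor,\quad b=\lceil256k^4\log n\rceil .
\]
There is a set $U$ of $n$ unit vectors in $\R^b$ with $|\ip u{u'}|\le1/(8k^2)$ for distinct $u,u'$. Indeed, for independent uniform vectors in $\{\pm b^{-1/2}\}^b$, Hoeffding's inequality bounds the failure probability of each pair by $2/n^2$. Let $\mathcal A=aU$.

We claim that $\mathcal A^{k^2}$ is $\eps$-screened. Let $\theta=(\theta_1,\dots,\theta_{k^2})$ be at distance greater than $\eps$ from it. Call $u\in U$ \emph{heavy} in block $l$ if $\ip u{\theta_l}\ge\eps/k$.

Suppose that some block $l$ has at least $8k^2$ heavy vectors, and let $v$ be the sum of $8k^2$ of them. Then $\|v\|\le4k$, and $\ip vu\le2$ for all $u\in U$. Therefore
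\[
\ip{v/(4k)}{\theta_l-au}\ge2\eps-a/(2k)>\eps\qquad(u\in U).
\]
The single vector $v/(4k)$, placed in block $l$, rejects every point.

Otherwise, put the $nk^2\le P/2$ vectors $-u$, one for each $u\in U$ and each block, into the ensemble. They reject every point that uses a symbol $au$ in a block $l$ where $u$ is not heavy, because $\ip{-u}{\theta_l-au}>a-\eps/k=\eps$. At most $(8k^2)^{k^2}\le P/2$ points $x$ remain. Each is rejected by adding $(\theta-x)/\|\theta-x\|$. This proves the claim.

Let $M$ be the largest multiple of $k^2$ with $Ma^2\le1$. It is positive for small $\eps$. Also $Mb\le257k^4\eps^{-2}\log P\le d$ for small $t$. By Lemma~\ref{lem:screen}(iii), $\mathcal A^M$ is $(\eps\sqrt M/k)$-screened. Lemma~\ref{lem:sphere} applies with $\Delta=a$ and $h\le4M/k$, so
\[
\log W\ge(a^{-2}-k^2)\bigl((1-4/k)\log n-\log2\bigr).
\]
When $P$ and $1/\eps$ are large in terms of $k$, the right side is at least $(1-O(1/k))\eps^{-2}\log P$, with an absolute implied constant.
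\end{proof}

\subsection{The Volumetric Regime}
For large $t$, the constant in \eqref{eq:block} is lost because each block locates the source only to an accuracy of order $\eps$ or worse, and these errors add up. We now achieve accuracy $2\eps$ on longer and longer groups of blocks, reusing the same budget of $P$ members at each length.

\begin{definition}[Layered sets]
A finite $X\subset\R^n$ is \emph{$(k,\delta)$-layered} if each $x\in X$ has vectors $g_1(x),\dots,g_k(x)\in B_1$ with the following property. For every $x'\in X\setminus\{x\}$ there is an index $j\le k$ with
\[
\ip{g_j(x)}{x-x'}>\delta,\qquad \ip{g_i(x)}{x-x'}\ge-\eps\quad(i<j).
\]
\end{definition}

\begin{lemma}[Large layered subsets]\label{lem:layer}
Let $\delta\ge\eps$ and $R\ge2\delta$. Let $Y\subset\R^n$ be a finite set with norms at most $R$ and pairwise distances greater than $4\delta(R/(2\delta))^{2^{-k}}$. Then $Y$ has a $(k,\delta)$-layered subset $X$ with
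\[
|X|\ge(7^n\cdot2R/\eps)^{-k}|Y|.
\]
\end{lemma}
\begin{proof}
Let $r_j=4\delta(R/(2\delta))^{2^{1-j}}$. This sequence is nonincreasing, $r_1=2R$, and $r_{j+1}^2=4\delta r_j$. All distances between distinct points of $Y$ lie in $(r_{k+1},r_1]$.

For $j=1,\dots,k$, thin the current set as follows. Choose a maximal subset of \emph{centers} with pairwise distances greater than $r_j$. Assign to each point $x$ a center $c_j(x)$ within distance $r_j$. By comparing volumes, a ball of radius $3r_j$ contains at most $7^n$ centers. So we can color the centers greedily with $7^n$ colors, in such a way that distinct centers of one color are more than $3r_j$ apart. Keep the points whose centers have the color shared by the most points. Two kept points within distance $r_j$ now have the same center.

Next, split $[0,r_j^2]$ into at most $2R/\eps$ intervals of length at most $2\eps r_j$. Keep the points for which $\|x-c_j(x)\|^2$ lies in the most populated interval. After $k$ rounds, the remaining set $X$ has the stated size.

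Set $g_j(x)=(x-c_j(x))/r_j$. If $x,x'\in X$ are within distance $r_i$, they share the center $c=c_i(x)$, and
\begin{align*}
\ip{g_i(x)}{x-x'}&=\frac{\|x-x'\|^2+\|x-c\|^2-\|x'-c\|^2}{2r_i}\\
&\ge\frac{\|x-x'\|^2}{2r_i}-\eps .
\end{align*}
For $x'\ne x$, take $j$ with $r_{j+1}<\|x-x'\|\le r_j$. The last expression is at least $-\eps$ for $i<j$, and it exceeds $2\delta-\eps\ge\delta$ for $i=j$.
\end{proof}

A subset of a screened set need not be screened, because a source may sit next to a deleted point. The following lemma produces sets that can be thinned freely.

\begin{lemma}[Concatenation]\label{lem:concat}
Let $X$ be $2\eps$-screened and $(k,\delta)$-layered, and let $P\ge k+1$ and $1\le m\le\delta/(4\eps)$. Then
(i) at every source, some ensemble rejects all but at most one point of $X^m$; and
(ii) every nonempty subset of $X^m$ is $2\eps$-screened.
\end{lemma}
\begin{proof}
If $\operatorname{dist}(\theta,X^m)>2\eps\sqrt m$, then Lemma~\ref{lem:screen}(iii) gives an ensemble that rejects all of $X^m$. Otherwise, choose $x=(x_1,\dots,x_m)\in X^m$ within distance $2\eps\sqrt m$ of $\theta$. Consider the $k$ vectors
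\[
\bar g_j=m^{-1/2}\bigl(g_j(x_1),\dots,g_j(x_m)\bigr)\in B_1 .
\]
Let $x'\in X^m\setminus\{x\}$. Each block in which $x'$ differs from $x$ supplies an index through the layering. Let $j$ be the least of these indices. Then $\ip{g_j(x_l)}{x_l-x_l'}$ exceeds $\delta$ in one block and is at least $-\eps$ in all blocks. Hence
\[
\ip{\bar g_j}{\theta-x'}>\frac{\delta-m\eps}{\sqrt m}-2\eps\sqrt m\ge\eps .
\]
So these vectors reject $X^m\setminus\{x\}$, which proves (i).

For (ii), let $Z\subseteq X^m$ and $\operatorname{dist}(\theta,Z)>2\eps$. The ensemble above rejects $Z$ unless $x\in Z$. In that case $\|\theta-x\|>2\eps$, and we add the vector $(\theta-x)/\|\theta-x\|$.
\end{proof}

\begin{prop}[Large $t$]\label{prop:large}
For every $\eta>0$, we have $\log W\ge(1-\eta)\Lambda$ once $P$ and $t$ exceed a constant depending only on $\eta$.
\end{prop}
\begin{proof}
If $P\ge5^d$, then $t=2/\eps^2$, and \eqref{eq:common} gives $W\ge(t/8)^{d/2}$, which suffices. So fix a large integer $k$ and assume $5^{k^3}\le P<5^d$.

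\emph{Parameters.} Put
\[
b=\lfloor k^{-1}\log_5P\rfloor,\quad N=\lfloor d/b\rfloor,\quad a=N^{-1/2},\quad T=a/\eps .
\]
Then $k^2\le b\le d/k$ and $Nb\ge(1-1/k)d$. Since $b\ge(\log P)/(4k)$, we also have $T^2\ge t/(8k)$. We may therefore assume that $T$ exceeds any given function of $k$. Put
\[
q=\lfloor T^{1/k}\rfloor,\quad\delta=4q^2\eps,\quad R=T^3\eps,\quad\Delta=T^{3/k}\eps .
\]
Then $R\ge2\delta$. As $3\cdot2^{-k}<1/k$, we have
\begin{equation}\label{eq:sep}
4\delta(R/(2\delta))^{2^{-k}}\le16\,T^{2/k+3\cdot2^{-k}}\eps\le\Delta .
\end{equation}

\emph{Iteration.} Let $\mathcal A$ be a maximal $\Delta$-packing of the sphere of radius $a$ in $\R^b$. By \eqref{eq:packing},
\begin{equation}\label{eq:alphabet}
\log|\mathcal A|\ge(1-3/k)(b-1)\log T .
\end{equation}
Set $Y_0=\mathcal A$. For $0\le i\le3k$, let $X_i\subseteq Y_i$ be the $(k,\delta)$-layered subset from Lemma~\ref{lem:layer}, and let $Y_{i+1}=X_i^q$. That lemma applies by \eqref{eq:sep}: the set $Y_i\subseteq\mathcal A^{q^i}$ has pairwise distances greater than $\Delta$, and its points have norm $aq^{i/2}\le T^{5/2}\eps\le R$.

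The set $X_0$ is $2\eps$-screened by Lemma~\ref{lem:screen}(i). By induction and Lemma~\ref{lem:concat}(ii), so is every $X_i$. Since $Y_j$ lies in dimension $bq^j$, summing the losses in Lemma~\ref{lem:layer} gives, for $i\le3k$,
\begin{align}
\frac{\log|X_i|}{q^i}&\ge\log|\mathcal A|-k\sum_{j=0}^{i}\Bigl(b\log7+\frac{\log(2T^3)}{q^j}\Bigr)\notag\\
&\ge\log|\mathcal A|-\frac{7b}k\log T .\label{eq:rate}
\end{align}
The last step uses $\sum_jq^{-j}\le2$, $k\le b/k$, and that $T$ is large in terms of $k$.

\emph{Final product.} Let $I$ be the smaller of $3k$ and the least $i\ge0$ with $N<q^{i+2}$. Put
\[
m=\lfloor N/q^I\rfloor,\qquad M=mq^I,\qquad X=X_I^m\subseteq\mathcal A^M .
\]
Either $I=0$ or $N\ge q^{I+1}$, so $(1-1/q)N\le M\le N$. In particular, $Ma^2\le1$ and $Mb\le d$.

If $I<3k$, then $m<q^2=\delta/(4\eps)$, and Lemma~\ref{lem:concat}(i) gives $W\ge|X|$. If $I=3k$, we apply Lemma~\ref{lem:sphere} to $X$, which is $2\eps\sqrt m$-screened. As $\Delta\ge\eps$,
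\[
h\le6T\sqrt{Mm}=6Tq^{-3k/2}M\le M/k .
\]
In both cases, \eqref{eq:rate} yields
\[
\log W\ge M\Bigl((1-1/k)\log|\mathcal A|-\frac{7b}k\log T-\log2\Bigr).
\]
By \eqref{eq:alphabet}, this is at least $(1-O(1/k))\,d\log T$, with an absolute implied constant. The claim follows from $T^2\ge t/(8k)$.
\end{proof}

\subsection{The Leading Constant}
\begin{theorem}[Sharp asymptotics]\label{thm:sharp}
For every $\eta>0$ there are $P_0$, $\eps_0>0$, and $t_0>1$ with the following property. If $d\ge2$, $P\ge P_0$, $\eps\le\eps_0$, and either $t\le1/t_0$ or $t\ge t_0$, then
\[
(1-\eta)\Lambda\le\log W(d,P,\eps)\le(1+\eta)\Lambda .
\]
\end{theorem}
\begin{proof}
Since $\Lambda\le\eps^{-2}\log P$, Propositions~\ref{prop:small} and~\ref{prop:large} give the lower bound.

For small $t$, we have $dt/2=\eps^{-2}\log P$, and so $\Lambda\ge(1-t/2)\eps^{-2}\log P$. Theorem~\ref{thm:upper} gives
\[
\log W\le\frac{\log(2P)}{(1-2\alpha)^2\eps^2}+\log\frac{10\log(2P)}{(\alpha\eps)^4}.
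\]
Choose $\alpha$ small in terms of $\eta$, and then $P_0$, $1/\eps_0$, and $t_0$ large.

For large $t$ and $\log P>d$, \eqref{eq:volume} reads $W\le(1+\sqrt{2t})^d$, which suffices. If instead $\log P\le d$, then \eqref{eq:upper-t} gives
\[
\log W\le\tfrac d2\log(8et)+\log\bigl(2560(dt)^2\bigr).
\]
This is at most $(1+\eta)\frac d2\log t$, because both $t\ge t_0$ and $d\ge\log P_0$ are large.
\end{proof}

\begin{remark}[Positive spanning]
Fix $P=P_0$ and any $d\ge P_0$, and let $\eps\to0$. No ensemble can positively span $\R^d$, so the lower bound of~\cite{cho2026} does not apply. Nevertheless, Theorem~\ref{thm:sharp} gives $W\ge\eps^{-(1-\eta)d+o(1)}$. Thus the fraction of the exponent in \eqref{eq:volume} that an ensemble size $P$ can save tends to zero as $P$ grows, uniformly in $d$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For affine, 1-Lipschitz performance on the unit ball, with $d,P\ge2$ and $\eps\le1/4$, the volumetric bound on task-space complexity improves to $e^{O(\Lambda)}$ and no further. For fixed $P$ and $\eps$, the order of $\log W$ stops growing once $d$ reaches about $\eps^{-2}\log P$. Beyond that dimension, one member per source requires polynomially many sources in $1/\eps$, while two members can require exponentially many.

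We have not determined the leading constant of $\log W$ when $t$ stays of order one or when $P$ stays fixed. It also remains to decide whether the lower bounds persist for design procedures that are continuous or nearly optimal at the source, and whether sources as good as kernel modes can be computed efficiently.

\end{document}
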